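# How Much Training Data Does Sequential Change Point Detection Need? Minimax Delays in High-dimensional Gaussian VAR(1) Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* A $p$-dimensional Gaussian vector auto-regression of order one is monitored in real time. After $n$ observations, its transition matrix jumps by at least $\kappa$ in Frobenius norm. The transition matrices are unknown, need not be sparse, and have operator norm bounded away from one. The error covariance is constant and well conditioned, and the false alarm probability is polynomially small in $p$. For $\kappa^2=p^\beta$ with $0<\beta<1/2$, we show that the minimax delay has four phases, up to factors $p^{o(1)}$. It is infinite for $n\ll p/\kappa^4$, it is $p$ for $p/\kappa^4\ll n\ll p/\kappa^2$, it is $p/\kappa^2$ for $p/\kappa^2\ll n\ll p$, and it is $p/\kappa^4$ for $n\gg p$. The last delay is optimal even when the baseline is known. A single polynomial-time rule, which knows neither $n$ nor $\kappa$, attains all three finite delays. We also treat baselines whose transition matrix and error covariance lie near a pilot model. For the least favorable pilot, the minimax delay then climbs from $p/\kappa^4$ to $p/\kappa^2$ in discrete steps, each a factor $p/n$. The lower bounds hold for all stopping rules.

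*Key words and phrases:* detection delay; minimax lower bound; phase transition; prediction error; training sample.

## 1. INTRODUCTION

A monitoring scheme must learn what normal behavior looks like before it can recognize a departure from it. In a vector auto-regressive (VAR) model, normal behavior involves $p^2$ coefficients, and the history available for learning them is often shorter than $p$. This paper asks how the best possible detection delay depends on the length $n$ of that history.

Our starting point is Tian and Safikhani (2024). They fit a sparse VAR model to training data and monitor the squared one-step prediction errors over a window of length $\omega$. A jump of size $\kappa$ shifts their standardized statistic by about $\kappa^2\sqrt{\omega/p}$, which corresponds to a delay of order $p/\kappa^4$. For large jumps this is much shorter than $p/\kappa^2$, the sample size needed to detect a general covariance change of Frobenius norm $\kappa$ (Li and Chen, 2012; Cai and Ma, 2013). Their theory requires sparse transition matrices and spherical errors, and it contains no lower bound. They leave general error covariances and non-sparse matrices for future work. Their simulations indicate that non-sparse matrices need more training data.

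Most other work on breaks in high-dimensional VAR models is offline and also rests on estimating structured matrices (Wang et al., 2019; Safikhani and Shojaie, 2022). Enikeeva, Klopp and Rousselot (2023) give minimax bounds for low-rank models. At full rank, their guarantee asks for about $p^2/\kappa^2$ observations on each side of the break. For online covariance monitoring, Li and Li (2023) use quadratic statistics, and Bao et al. (2026) use Fisher matrices built from more than $p$ independent training vectors. Cho and Li (2025) allow dense coefficients in regression with a scalar response. To our knowledge, the minimax dependence of the VAR detection delay on the training length has not been determined.

Our main contributions are as follows. Consider a Gaussian VAR(1) model with contractive, otherwise arbitrary, transition matrices and a constant, well-conditioned error covariance. Let $\kappa^2=p^\beta$ with $0<\beta<1/2$, and let the false alarm probability be polynomially small. Up to factors $p^{o(1)}$, we prove the following law.

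| Training length | Minimax delay |
|---|---|
| $n\ll p/\kappa^4$ | $\infty$ |
| $p/\kappa^4\ll n\ll p/\kappa^2$ | $p$ |
| $p/\kappa^2\ll n\ll p$ | $p/\kappa^2$ |
| $n\gg p$ | $p/\kappa^4$ |

Throughout the third phase, extra training data do not improve the order of the delay. At $n=Cp$ the history becomes as useful as exact knowledge of the baseline. This happens long before $n\asymp p^2/\kappa^2$, where least squares would estimate the baseline to within the size of the jump. We also show what prior knowledge buys. If a pilot model is accurate to within $b$ in operator norm, then in the third phase the worst-case delay exponent is a step function of $\log b/\log p$.

Several ingredients are borrowed. Conditioning on alternate observations of a Markov process goes back to Ogawara (1951) and to the coding method of Besag (1974). Unbiased estimation of a polynomial approximation to an inverse covariance appears in Robins et al. (2008) and Kong and Valiant (2018). The pilot formulation follows Balakrishnan, Kennedy and Wasserman (2023). The closest lower bound that we know is that of Verzelen and Gassiat (2018), who show that explained variance cannot be estimated consistently under an unknown design covariance when $p\ge n^{1+\epsilon}$. Fanizza, O'Donnell and Wadhwa (2026) use products of Haar projections and moment matching in a quantum lower bound. Our main lower bound uses a different argument. It offsets the rise in prediction error by a correlation that can be recognized only by learning a product of $K$ unknown rotations. Each rotation costs a factor $n/p$ in information.

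Section 2 formulates the problem, Section 3 gives the algorithm, Section 4 states the results, and Section 5 lists what remains open. Appendices A–C contain the proofs.

*Notations:* For a matrix $H$, we write $H'$, $\|H\|$ and $\|H\|_F$ for the transpose, operator norm and Frobenius norm, and $\langle H,V\rangle=\operatorname{tr}(H'V)$. The rotation group is $SO(N)$. Positive constants $c,C$ may change from line to line. They depend only on the model bounds $\rho,\vartheta$ below and on any subscript shown.

## 2. MODEL FORMULATION

We observe $X_1,X_2,\ldots\in\mathbb R^p$, where
$$
X_t=AX_{t-1}+\varepsilon_t\ \text{ for } t\le n,\qquad X_t=A^*X_{t-1}+\varepsilon_t\ \text{ for } t>n. \tag{2.1}
$$
The errors are independent $\mathcal N(0,\Sigma)$ vectors, and the process is stationary up to the unknown time $n$. A rule may keep updating its estimates, so all $n$ pre-change observations serve as training data. Put $\Delta=A^*-A$. For fixed $0<\rho<1$ and $\vartheta\ge1$, let
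$$
\Theta=\{(A,\Sigma):\ \|A\|\le\rho,\ \ \vartheta^{-1}I\preceq\Sigma\preceq\vartheta I\}.
$$
The choice $\vartheta=1$ means that $\Sigma=I$ is known.

Given a class of baselines $\mathcal B\subseteq\Theta$, a stopping rule $\tau$ has *level* $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ whenever $(A,\Sigma)\in\mathcal B$ and no change occurs. Define the maximin power and the minimax delay by
$$
\pi^*(n,\omega)=\sup_\tau\,\inf\,\mathbb P(\tau\le n+\omega),\qquad \omega^*=\inf\{\omega\ge1:\pi^*(n,\omega)\ge1/2\}.
$$
The supremum is over rules of level $\alpha$. The inner infimum is over $(A,\Sigma)\in\mathcal B$ and $\|A^*\|\le\rho$ with $\|\Delta\|_F\ge\kappa$. Unless stated otherwise, $\mathcal B=\Theta$.

## 3. DETECTION ALGORITHM

The algorithm may be given a pilot $(A_0,\Sigma_0)\in\Theta$ and an order $K\ge0$. Without a pilot, set $K=0$. Let $J=K+2$ and $x_t=\log(pt/\alpha)$, and let $C_0$ be a large constant depending on $\rho,\vartheta,K$.

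At time $t$, consider each split $r$ with $\min(r,t-r)\ge C_0x_t$. Cut each of the segments $X_1,\ldots,X_r$ and $X_{r+1},\ldots,X_t$ into $2J$ consecutive pieces of equal length, dropping any remainder. The even-numbered pieces are called *blocks*. With $Z_i=(X_i',X_{i-1}')'$, let $\hat G_j$ be the average of $Z_iZ_i'$ over the pairs inside block $j$ of the first segment. Define $\hat G_j^*$ likewise for the second segment.

### 3.1 Step I: Estimation of Test Directions

We compute up to three $2p\times2p$ matrices. None uses the first block of either segment.

*Covariance direction.* Put $H_{\rm cov}=\hat G_2^*-\hat G_2$.

*Two-sided direction.* Take the second block of the longer segment. Let $n_0$ be the number of its even positions with both neighbors inside the block, and skip this direction if $n_0<4p+4$. At these positions, regress $X_i$ on $(X_{i-1},X_{i+1})$ by least squares. Let $\hat\Phi$ be the coefficient of $X_{i-1}$, and let $S$ be the sum of outer products of the residuals. Put
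$$
\hat\Omega=(n_0-3p-1)S^{-1},\qquad H_{\rm two}=\begin{pmatrix}\hat\Omega&-\hat\Omega\hat\Phi\\-(\hat\Omega\hat\Phi)'&0\end{pmatrix}.
$$

*Pilot direction.* If a pilot is given, let $G_0$ be the covariance of $Z_i$ under it, and put
$$
\hat P=G_0^{-1}\sum_{k=0}^K\ \prod_{j=2}^{k+1}\big(I-\hat G_jG_0^{-1}\big),
$$
where an empty product is $I$. Define $\hat P_-$ by the same formula, with $G_0$ and each $\hat G_j$ replaced by their lower right $p\times p$ blocks. Put $H_{\rm pil}=\hat P-\operatorname{diag}(0,\hat P_-)$.

### 3.2 Step II: Test Statistic

For each available nonzero direction $H$, compute
$$
\hat T_{r,t}(H)=\sqrt{\min(r,t-r)}\ \frac{\langle H,\hat G_1^*-\hat G_1\rangle}{\|H\|_F}.
$$
The alarm time $\hat\tau$ is the first $t$ at which $|\hat T_{r,t}(H)|>C_0\sqrt{x_t}$ for some $r$ and $H$. The work at time $t$ is polynomial in $p$ and $t$.

To see the link with prediction errors, put $\Psi=[I,-A]'\Sigma^{-1}[I,-A]$. Then $Z_i'\Psi Z_i$ is the standardized squared prediction error. The last two directions are noisy substitutes for $\Psi$. Their noise only enlarges $\|H\|_F$, whereas a bias could cancel the signal. This is why detection can succeed with a poor estimate of $A$.

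## 4. THEORETICAL PROPERTIES

The following assumptions are in force throughout.

**Assumption 1.** *The data follow (2.1), with $(A,\Sigma)\in\Theta$, $\|A^*\|\le\rho$ and $p\ge16$. If a change occurs, then $\|\Delta\|_F\ge\kappa$.*

**Assumption 2.** *The number $x=\log(1/\alpha)$ satisfies $\max\{12,\log(n+p)\}\le x\le p$.*

Assumption 1 involves no sparsity or rank condition. The lower bound in Assumption 2 absorbs the cost of scanning over splits. Write
$$
m=\min(n,\omega),\qquad M=\max(n,\omega),\qquad \bar m=\max(m,x),
$$
and define
$$
\omega_K=\frac{px}{\kappa^4}\Big(1+\frac pn\Big)^K\quad(K=0,1,\ldots),\qquad \omega_\infty=\frac{p\sqrt x}{\kappa^2}.
$$

**Theorem 1.** *For any pilot and order, $\hat\tau$ has level $\alpha$ over $\Theta$. Suppose that $m\ge Cx$ and $\omega\le\alpha^{-2}$. The rule without a pilot satisfies $\mathbb P(\hat\tau\le n+\omega)\ge3/4$ if either*

1. *$m\ge C\omega_\infty$, or*
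2. *$m\ge C\omega_0$ and $M\ge Cp$.*

The next theorem shows that these are essentially the only two ways to detect a change.

**Theorem 2.** *Fix $0<\epsilon<1$. Then $\pi^*(n,\omega)\le1/4$ in each of the following cases:*

1. *$\bar m\le c\min(\omega_0,\omega_\infty)$.*
2. *$\bar m\le c_\epsilon\,\omega_\infty$ and $M\le p^{1-\epsilon}$.*
3. *$\vartheta>1$, $\kappa^2\le p^{1-\epsilon}$, $\bar m\le c_\epsilon\,\omega_\infty/(\log p)^{3/2}$ and $M\le c_\epsilon\,p/\log p$.*

*If $\omega\le n$, case 1 also holds for the known baseline $\mathcal B=\{(0,I)\}$.*

Case 2 includes $\vartheta=1$. The obstruction is therefore present even with known spherical errors.

**Corollary 2.1.** *Let $\kappa^2=p^\beta$ and $n=\lceil p^\nu\rceil$ for fixed $0<\beta<1$ and $\nu>0$, and let $x\asymp\log p$. As $p\to\infty$,*
$$
\begin{aligned}
&\omega^*=\infty&&\text{if }\nu<1-2\beta,\\
&\omega^*=p^{1+o(1)}&&\text{if }1-2\beta<\nu<1-\beta,\\
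&\omega^*\asymp p^{1-\beta}\sqrt{\log p}&&\text{if }1-\beta<\nu<1,\\
&\omega^*\asymp p^{1-2\beta}\log p&&\text{if }\nu>1\text{ and }\beta<1/2.
\end{aligned}
$$
*If $\nu>1$ and $\beta\ge1/2$, then $\omega^*=O(\log p)$. The implied constants may depend on $\beta$ and $\nu$.*

For example, take $\kappa^2=\sqrt p$. The delay has order $\sqrt{p\log p}$ both at $n=p^{0.51}$ and at $n=p^{0.99}$. By Theorem 1, it is $O(\log p)$ at $n=Cp$. In the second phase the two segments exchange roles: the rule waits until it can learn the new dynamics, and then finds that they do not fit the old data.

We now add prior knowledge. For $0<b\le1$, let
$$
\mathcal B_b=\{(A,\Sigma)\in\Theta:\ \|A-A_0\|\le b,\ \|\Sigma-\Sigma_0\|\le b\}.
$$

**Theorem 3.** *Fix $K\ge0$, take $\mathcal B=\mathcal B_b$, and put $w=\min(\omega_K,\omega_\infty)$. Let $\omega\le n$.*

1. *For any pilot, if $\kappa^2\ge C_Kpb^{2K+2}$ and $\omega\ge C_K\max(w,x)$, then the rule of order $K$ satisfies $\mathbb P(\hat\tau\le n+\omega)\ge3/4$.*
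2. *Let $\vartheta>1$ and $(A_0,\Sigma_0)=(0,I)$. If $\kappa^2\le c_Kpb^{2K}$ and $\max(\omega,x)\le c_Kw$, then $\pi^*(n,\omega)\le1/4$.*

*Hence, for $\vartheta>1$ and the pilot $(0,I)$, if $C_Kpb^{2K+2}\le\kappa^2\le c_Kpb^{2K}$ and $C_Kx\le w\le c_Kn$, then*
$$
\omega^*\asymp_K\ \min\Big\{\frac{px}{\kappa^4}\Big(1+\frac pn\Big)^K,\ \frac{p\sqrt x}{\kappa^2}\Big\}.
$$

**Remark 1.** In the setting of the last display, take $n=p^{0.9}$, $\kappa^2=p^{0.4}$, $x\asymp\log p$ and $b=p^{-\gamma}$, where $\gamma>0$ and $0.3/\gamma$ is not an integer. The delay exponent is $0.2+0.1\min(\lfloor0.3/\gamma\rfloor,4)$. Improving the pilot has no effect on the rate until a critical accuracy is crossed. The delay then falls by a factor $p/n$.

**Remark 2.** The lower bounds use the false alarm constraint only through $\mathbb P(\tau\le n+\omega)\le\alpha$ under no change. They therefore also apply to rules calibrated over a finite horizon.

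## 5. CONCLUDING REMARKS

For unstructured Gaussian VAR(1) models, the prediction-error delay of Tian and Safikhani (2024) is the optimal one in the fourth phase, and $Cp$ training observations suffice for it. With $p^{1-\epsilon}$ training observations, no rule improves on the order of a covariance comparison, as long as that order exceeds $\log(1/\alpha)$ by a large constant factor.

We have not determined the delay inside the transition window. This window runs from $p^{1-\epsilon}$ to $Cp$ for known $\Sigma$. For unknown $\Sigma$ it starts at $cp/\log p$, if logarithmic factors in the delay are ignored. Delays below $\log(1/\alpha)$ are also not resolved. The hard instances are dense, so the corresponding law for sparse baselines remains open. Our upper bounds use Gaussian errors and a single lag, and the algorithm stores the whole history.

## A. DEFINITIONS

Let $\Gamma$ and $G$ be the stationary covariances of $X_i$ and $Z_i$ under $(A,\Sigma)$. Define $\Gamma^*$ and $G^*$ likewise under $(A^*,\Sigma)$, and put $D=G^*-G$.

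**Definition 1.** A random matrix $Y$ with at most $2p$ rows and columns is *$v$-regular* if $\|\mathbb EY\|\le C$ and $\operatorname{Var}\langle V,Y\rangle\le v\|V\|_F^2$ for every fixed $V$.

**Definition 2.** Let $K\ge1$ and $0<b\le1/2$. A *$(K,b)$-template* is a centered Gaussian vector $y=(y_0,y_1,\ldots,y_L)\in\mathbb R^d$, with $L\ge1$, scalar $y_0$ and covariance $\Lambda$, that has the following properties.

1. Its *layers* satisfy $y_{j-1}=B_jy_j+\epsilon_{j-1}$ for $1\le j\le L$. Here $y_L\sim\mathcal N(0,\Sigma_L)$ and the standard normal vectors $\epsilon_j$ are independent. The norms $\|B_j\|$, $\|\Sigma_L-I\|$ and $\|\Lambda-I\|$ are at most $b$.
2. Its coordinates are also partitioned into *classes* $\mathcal C_0=\{y_0\},\mathcal C_1,\ldots,\mathcal C_K$. Classes whose indices differ by more than one are uncorrelated.
3. Some $z=u'y_1$ has variance one, is uncorrelated with $\mathcal C_1,\ldots,\mathcal C_{K-1}$, and has $\operatorname{Cov}(z,y_0)=-a<0$.

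We write $d_0$ for the largest class size and $k(i)$ for the class of coordinate $i$.

## B. LEMMAS AND PROOFS

Lemmas 1–4 serve the upper bounds, and Lemmas 5–7 serve the lower bounds.

**Lemma 1.** *We have $cI\preceq G\preceq CI$ and $\Psi=G^{-1}-\operatorname{diag}(0,\Gamma^{-1})$. The map $(A,\Sigma)\mapsto G$ is $C$-Lipschitz on $\Theta$ in operator norm. Moreover,*
$$
c\|\Delta\|_F\le\|D\|_F\le C\|\Delta\|_F,\qquad \langle\Psi,D\rangle\ge c\|\Delta\|_F^2 .
$$

*Proof.* We have
$$
\Gamma=\sum_{k\ge0}A^k\Sigma(A')^k,\qquad G=\begin{pmatrix}I&A\\0&I\end{pmatrix}\begin{pmatrix}\Sigma&0\\0&\Gamma\end{pmatrix}\begin{pmatrix}I&0\\A'&I\end{pmatrix}=\begin{pmatrix}\Gamma&A\Gamma\\\Gamma A'&\Gamma\end{pmatrix}.
$$
This gives the first two claims. Telescoping gives $\|(A^*)^k-A^k\|\le k\rho^{k-1}\|\Delta\|$, and the same holds in Frobenius norm. Summing over $k$ yields the Lipschitz bound and $\|D\|_F\le C\|\Delta\|_F$. The reverse bound follows from $\Delta\Gamma^*=(A^*\Gamma^*-A\Gamma)-A(\Gamma^*-\Gamma)$.

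Finally, $X_i-AX_{i-1}=\varepsilon_i+\Delta X_{i-1}$ under $A^*$. Hence $\langle\Psi,G\rangle=p$ and $\langle\Psi,G^*\rangle=p+\operatorname{tr}(\Sigma^{-1}\Delta\Gamma^*\Delta')$. ∎

**Lemma 2.** *(a) Let $\hat G$ average $Z_iZ_i'$ over $l$ consecutive stationary pairs. Then $\hat G$ is $C/l$-regular. For fixed $H$ and $0<y\le l$,*
$$
\mathbb P\big(|\langle H,\hat G-G\rangle|>C\|H\|_F\sqrt{y/l}\big)\le2e^{-y}.
$$
*(b) Suppose that there is no change, or a change exactly at the split $r$. If $C_0$ is large, the $2J$ blocks are within total variation $e^{-4x_t}$ of independent blocks, each stationary under the parameters of its segment.*

*Proof.* (a) Autocovariances decay geometrically in operator norm, so the stacked vector of the $Z_i$ has covariance at most $CI$. Thus $\langle H,\hat G\rangle$ is a quadratic form in standard normal variables. Its matrix has Frobenius norm at most $C\|H\|_F/\sqrt l$ and operator norm at most $C\|H\|_F/l$. This gives the variance bound. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a form with matrix $V$ deviates from its mean by more than $C(\|V\|_F\sqrt y+\|V\|y)$ with probability at most $2e^{-y}$. This gives the tail bound.

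(b) Each block is preceded, within its own segment, by a gap of length $g\ge\lfloor C_0x_t/(2J)\rfloor$. Write $A$ for the matrix of that segment. Given the past before the gap, with last state $X$, the block starts from a Gaussian vector with mean $A^{g+1}X$ and a fixed covariance at least $\Sigma$. Replacing $X$ by an independent stationary $\tilde X$ produces a stationary block independent of the past. The expected total variation cost is at most $C\rho^g\,\mathbb E\|X-\tilde X\|\le C\rho^g\sqrt p$. Sum over the $2J$ blocks. ∎

**Lemma 3.** *A $v$-regular matrix satisfies $\mathbb E\|Y\|_F^2\le C(p+p^2v)$. If $Y_1,Y_2$ are independent and $v_1$-, $v_2$-regular, then $Y_1Y_2$ is $C(v_1+v_2+pv_1v_2)$-regular.*

*Proof.* Summing entrywise variances gives the first claim. It also gives $\mathbb E\|VY_2'\|_F^2\le C(1+pv_2)\|V\|_F^2$. Conditioning on $Y_2$, we obtain
$$
\operatorname{Var}\langle V,Y_1Y_2\rangle\le v_1\mathbb E\|VY_2'\|_F^2+v_2\|(\mathbb EY_1)'V\|_F^2 .\qquad∎
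$$

**Lemma 4.** *Let $H_{\rm two}$ be computed from a stationary block under $(A,\Sigma)$ with $n_0\ge Cp$. Condition on the observations at odd positions. On an event of probability at least $0.99$, the matrix $H_{\rm two}$ is conditionally $C/p$-regular, and $\langle H_{\rm two},D\rangle$ has conditional mean $\langle\Psi,D\rangle$.*

*Proof.* Put $\Omega=\Sigma^{-1}+A'\Sigma^{-1}A$. By the Markov property, the responses are conditionally independent. Completing the square in the two transition densities that contain $X_i$ shows that its conditional law is
$$
\mathcal N\big(\Omega^{-1}\Sigma^{-1}AX_{i-1}+\Omega^{-1}A'\Sigma^{-1}X_{i+1},\ \Omega^{-1}\big).
$$
This is an exact Gaussian multivariate regression with $2p$ regressors. Hence $S$ is Wishart with $f=n_0-2p$ degrees of freedom and scale $\Omega^{-1}$. Also, $\hat\Phi$ is independent of $S$ and has mean $\Omega^{-1}\Sigma^{-1}A$.

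The inverse Wishart moment formulas (von Rosen, 1988) give $\mathbb E\hat\Omega=\Omega$ and, for symmetric $V$,
$$
\operatorname{Var}\langle V,\hat\Omega\rangle=\frac{2\langle V,\Omega\rangle^2+2(f-p-1)\operatorname{tr}(V\Omega V\Omega)}{(f-p)(f-p-3)}\le\frac{C\|V\|_F^2}{n_0}.
$$

The regressors have covariance at least $cI$. Apply the argument of Lemma 2(a) to their sample covariance, on a $1/4$-net of the unit sphere with at most $9^{2p}$ points. For $n_0\ge Cp$, their Gram matrix is then at least $cn_0I$ with probability $0.99$. On this event $\hat\Phi$ is $C/n_0$-regular. By Lemma 3, $\hat\Omega\hat\Phi$ is $C/p$-regular with mean exactly $\Sigma^{-1}A$.

Thus $\mathbb EH_{\rm two}$ and $\Psi$ have the same off-diagonal blocks and the same sum of diagonal blocks. The two diagonal blocks of $D$ are equal, so the inner products with $D$ agree. ∎

**Lemma 5.** *Let $K\ge1$ and $0<b\le1/2$.*

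*(a) There is a $(K,b)$-template with $L=1$, $d=K+1$, $d_0=1$ and $a\ge(b/4)^K/2$.*

*(b) There is a $(K,b)$-template with $\Sigma_L=I$.*

*Proof.* (a) Put $\theta=b/4$. Let $\Sigma_1$ be the $K\times K$ tridiagonal matrix with unit diagonal and off-diagonal entries $\theta$. Let $B_1=\theta e_1'\Sigma_1^{-1}$, where $e_k$ is the $k$th unit vector. Then $\operatorname{Cov}(y_1,y_0)=\theta e_1$, so $\Lambda$ is tridiagonal. Also $\|B_1\|\le2\theta$ and $\|\Lambda-I\|\le2\theta+2\theta^2\le b$.

Let $\mathcal C_k$ be the $k$th coordinate of $y_1$, and take $u$ proportional to $\Sigma_1^{-1}e_K$. Then $\operatorname{Cov}(y_1,z)$ is proportional to $e_K$. The cofactor formula gives $|(\Sigma_1^{-1})_{K1}|=\theta^{K-1}/\det\Sigma_1$, and $\det\Sigma_1\le1$ by Hadamard's inequality. Since $(\Sigma_1^{-1})_{KK}\le2$, normalizing $u$ and choosing its sign gives $a\ge\theta^K/2$.

(b) We use a truncated Fock space (Voiculescu, Dykema and Nica, 1992). Take an orthonormal basis $\{e_w\}$ indexed by the words $w$ in $\{+,-\}$ of length at most $2K^2$. Let $T_\pm$ prepend the letter $\pm$ and annihilate words of maximal length. With $\theta=b/10$, put
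$$
B=\theta(T_++T_-'),\qquad h=\theta e_\emptyset .
$$
A product of $l\le2K^2$ factors from $\{B,B'\}$ sends $h$ to $\theta^{l+1}e_w$ plus a combination of shorter words, where $w$ spells the product. The vectors so obtained are therefore linearly independent.

Take $L=K$, $\Sigma_L=I$, $B_1=h'$ and $B_j=B$ for $j\ge2$. Then $\|B_j\|\le2\theta$ and $\|\Lambda-I\|\le(1-2\theta)^{-2}-1\le b$. For $i,j\ge1$, the covariance between layers $i$ and $j$ is
$$
\Lambda_{[ij]}=\sum_{l=\max(i,j)}^KB^{\,l-i}(B')^{l-j},
$$
and $\operatorname{Cov}(y_i,y_0)=\Lambda_{[i1]}h$. We claim that no identity of the following form holds:
$$
\Lambda_{[11]}h=\sum_{k=2}^K\ \sum_{j\in\{1,\ldots,K\}^{k-1}}\gamma_j\,\Lambda_{[1j_1]}\Lambda_{[j_1j_2]}\cdots\Lambda_{[j_{k-1}1]}h. \tag{B.1}
$$

Suppose that it does. By linear independence, we may compare the coefficients of each product of $B$ and $B'$. Read a product from right to left as a walk that starts at level 1, with $B'$ a step up and $B$ a step down. Each factor $\Lambda_{[ij]}$ contributes a leg that rises from $j$ and then falls to $i$, and either part may be empty. A term with $k$ factors therefore contains only walks with at most $k$ peaks. If such a walk has exactly $k$ peaks, its valleys are $j_{k-1},\ldots,j_1$.

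We show, by downward induction on $k$, that $\gamma_j=0$ whenever $j$ has $k-1$ entries, all smaller than $k$. Consider the walk with these valleys and with $k$ peaks, all at level $k$. It appears in no term with fewer than $k$ factors, and hence not on the left of (B.1). Among terms with $k$ factors, it appears only in the one indexed by $j$. A term with $k'>k$ factors can contain it only if all its indices are at most $k<k'$, and such terms vanish by induction. Thus $\gamma_j=0$.

The empty walk has coefficient one on the left of (B.1). On the right it occurs only when all indices equal 1, and those terms vanish. This contradiction proves the claim.

Hence some $u$ is orthogonal to every product on the right of (B.1), but not to $\Lambda_{[11]}h$. For $1\le k<K$, let $\mathcal V_k^i$ be the span of the vectors $\Lambda_{[ij_1]}\cdots\Lambda_{[j_{k'-1}1]}h$ with $1\le k'\le k$ factors. Let $\mathcal V_0^i=\{0\}$, and let $\mathcal V_K^i$ be the whole of layer $i$. Choose an orthonormal basis of each layer adapted to these nested spaces. This change of coordinates preserves property 1. Let $\mathcal C_k$ consist of the coordinates in $\mathcal V_k^i\cap(\mathcal V_{k-1}^i)^\perp$, over all $i\ge1$.

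Property 2 follows from $\Lambda_{[i1]}h\in\mathcal V_1^i$ and $\Lambda_{[ij]}\mathcal V_k^j\subseteq\mathcal V_{k+1}^i$ for $k<K$. Property 3 follows, after scaling $u$, from $u\perp\Lambda_{[1j]}\mathcal V_{K-1}^j$ and $u'\Lambda_{[11]}h\ne0$. ∎

**Lemma 6.** *Let $N\ge8$. Let $Q_1,\ldots,Q_k\in SO(N)$ be independent, with densities proportional to $\exp\langle F_l,Q_l\rangle$ with respect to Haar measure, where $\|F_l\|\le N/16$. If $f$ is $\ell$-Lipschitz in the product Frobenius metric, then*
$$
\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le4\lambda^2\ell^2/N\qquad\text{for all }\lambda\in\mathbb R.
$$
*Moreover, any law $\mu$ on $SO(N)$ with mean $\bar Q$ satisfies $\|\bar Q\|_F^2\le16\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar})/N$.*

*Proof.* We use the Bakry–Émery criterion with Herbst's argument (Anderson, Guionnet and Zeitouni, 2010, Sections 2.3 and 4.4). For a density $e^{-U}$ on a compact connected manifold with $\mathrm{Ric}+\mathrm{Hess}\,U\ge\varrho>0$, it bounds the left side by $\lambda^2\ell^2/(2\varrho)$.

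The Ricci curvature of $SO(N)$ in the Frobenius metric is $(N-2)/4$. Along a geodesic $Qe^{tV}$, the second derivative of $\langle F,\cdot\rangle$ is $\langle F,QV^2\rangle$, which is at most $\|F\|\|V\|_F^2$ in absolute value. So $\varrho=N/8$ is admissible on the product.

For the last claim, the variational formula for relative entropy and the case $F=0$ give $\langle V,\bar Q\rangle\le\mathrm{KL}+4\|V\|_F^2/N$ for every $V$. Take $V=N\bar Q/8$. ∎

**Lemma 7.** *There is an absolute constant $c_1>0$ with the following property. Take a $(K,b)$-template with $b\le\min(2^{-12},\rho/2)$ and $\vartheta^{-1}I\preceq\Sigma_L\preceq\vartheta I$. Put*
$$
N=\Big\lfloor\frac p{d+1}\Big\rfloor,\qquad \delta=\frac\kappa{\sqrt N},\qquad T=n+\omega+L,\qquad q=\frac{256\,d_0b^2T}N .
$$
*Suppose that $N\ge\max(d_0T,K+8)$, $\delta\le\min(a,\rho/6)$ and*
$$
K\bar m^2\delta^4+\bar m\,\delta^4a^{-2}Nq^K\le c_1x. \tag{B.2}
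$$
*Then $\pi^*(n,\omega)\le1/4$. If $\omega\le n$, this also holds for any baseline class containing the class $\mathcal B_b$ with pilot $(0,I)$.*

*Proof.* **Step 1: the two mixtures.** Let $U_0=I$, and let $U_1,\ldots,U_K,R$ be independent Haar elements of $SO(N)$. The matrices $Q_l=U_{l-1}U_l'$ are then independent and Haar distributed. Put $W=Q_1\cdots Q_K=U_K'$.

Take $N$ independent copies of the template, so that each coordinate $i$ becomes an $N$-vector, and rotate that vector by $U_{k(i)}$. Form a VAR(1) process in which layer $j-1$ at time $t$ is generated from layer $j$ at time $t-1$ by the rotated template equations. Add an independent standard white noise $g_t\in\mathbb R^N$. Fill any remaining coordinates with further white noise, which we ignore.

The rotations preserve each layer. So the resulting parameters satisfy $\|A\|\le b$, $\|\Sigma-I\|\le b$ and $(A,\Sigma)\in\Theta$.

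Let $\eta=a-\sqrt{a^2-\delta^2}$. Then
$$
\eta^2-2a\eta+\delta^2=0,\qquad 0\le\eta\le\delta^2/a\le\delta. \tag{B.3}
$$
Define $A^\dagger$ by adding $\eta z_{t-1}+\delta Rg_{t-1}$ to the equation of layer 0. Here $z_{t-1}\in\mathbb R^N$ collects the $N$ copies of $z$, and it is a linear function of layer 1 at time $t-1$. Then $\|A^\dagger-A\|_F\ge\delta\sqrt N=\kappa$. Since $\|u\|\le2$, we also have $\|A^\dagger\|\le b+3\delta\le\rho$.

Under $\mathbb P_0$, use $A$ throughout. Under $\mathbb P_1$, use $A$ and then $A^\dagger$ if $\omega\le n$, and use $A^\dagger$ and then $A$ otherwise. Both laws are averaged over the rotations. It suffices to show that an event $\mathcal A$ depending on $X_1,\ldots,X_{n+\omega}$ with $\mathbb P_0(\mathcal A)\le\alpha$ has $\mathbb P_1(\mathcal A)\le1/4$.

Let $Y_t$ collect layer $j$ at time $t-j$, for $0\le j\le L$, together with $g_{t-1}$. Given the rotations, $Y_1,\ldots,Y_T$ are independent, because they involve disjoint errors. They contain all the observations. Layer 0 is unobserved after time $n+\omega$, so we may take exactly $m$ of the $Y_t$ to be generated with $A^\dagger$ under $\mathbb P_1$.

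By (B.3), passing from $A$ to $A^\dagger$ leaves the covariance of layer 0 unchanged. By property 3, only two kinds of covariance blocks of $Y_t$ change. The block between layer 0 and a coordinate $i\in\mathcal C_K$ gains $\eta\sigma_iW$, where $\sigma_i$ is the template covariance between $z$ and coordinate $i$. The block between layer 0 and $g$ becomes $\delta R$. Note that $\|\sigma\|^2\le\|\Lambda\|\le2$.

**Step 2: splitting the data along a cycle.** By property 2, $\Lambda-I=\sum_{l=1}^K\mathcal E_l$, where $\mathcal E_l$ is symmetric, is supported on $\mathcal C_{l-1}\cup\mathcal C_l$, and has $\|\mathcal E_l\|\le2b$. To see this, give $\mathcal E_l$ the blocks $(l-1,l)$, $(l,l-1)$ and $(l,l)$, and give the block $(0,0)$ to $\mathcal E_1$.

Given the rotations, we can therefore write each $Y_t$ as a sum of $K+1$ independent centered Gaussian vectors.

- For $1\le l\le K$, the $l$th *path vector* is supported on $\mathcal C_{l-1}\cup\mathcal C_l$. Its covariance blocks are $(\tfrac12I+\mathcal E_l)_{ij}\,U_{k(i)}U_{k(j)}'$. Its law depends only on $Q_l$, and is the same under $A$ and $A^\dagger$.
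- The *closing vector* is supported on $\mathcal C_0$, $\mathcal C_K$ and $g$. Under $A$, it has covariance $\frac12I$ on $\mathcal C_0\cup\mathcal C_K$, and an independent standard normal $g$ part. Under $A^\dagger$, it also carries the two changes found in Step 1.

After rescaling, the closing vector is standard normal under $A$. Under $A^\dagger$ its covariance is
$$
\begin{pmatrix}I&E\\E'&I\end{pmatrix},\qquad E=\big[\,2\eta\,\sigma'\otimes W,\ \sqrt2\,\delta R\,\big].
$$

Reveal all these vectors to the observer, which can only make testing easier. Let $\mathcal D$ be the collection of path vectors. It has the same law under $\mathbb P_0$ and $\mathbb P_1$. Given $\mathcal D$, the matrices $Q_1,\ldots,Q_K,R$ are independent, and $R$ is Haar distributed.

**Step 3: the posterior of $W$.** Write the two halves of the $l$th path vector at time $t$ as matrices $\xi_t,\zeta_t$ with $N$ rows. The posterior density of $Q_l$ is proportional to $\exp\langle F_l,Q_l\rangle$, where
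$$
F_l=-\sum_{t\le T}\xi_t\Pi_l\zeta_t' .
$$
Here $\Pi_l$ is the off-diagonal block of $(\frac12I+\mathcal E_l)^{-1}$, so $\|\Pi_l\|\le16b$.

The matrices $[\xi_1,\ldots,\xi_T]$ and $[\zeta_1,\ldots,\zeta_T]$ have at most $N$ columns. Each has independent Gaussian rows with covariance at most $I$. An $N\times N$ standard Gaussian matrix has norm above $2\sqrt N+y$ with probability at most $e^{-y^2/2}$. So each of the two norms exceeds $4\sqrt N$ with probability at most $e^{-2N}$. Hence $\|F_l\|\le256bN\le N/16$ for all $l$, except with probability $2Ke^{-2N}\le1/20$.

Let $\bar Q_l$ be the posterior mean. The expected relative entropy of the posterior from Haar measure is the mutual information between $Q_l$ and its $T$ path vectors. This is at most $T$ times the relative entropy of one path vector from $\mathcal N(0,\frac12I)$. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, it is at most
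$$
T\cdot\tfrac N2\cdot2d_0(4b)^2=16d_0b^2NT.
$$
Lemma 6 now gives $\mathbb E\|\bar Q_l\|_F^2\le Nq$.

For $O\in SO(N)$, the map $(Q_l,\xi_t,\zeta_t)\mapsto(OQ_l,O\xi_t,\zeta_t)$ preserves the joint law. So $O\bar Q_l$ has the same law as $\bar Q_l$, and $\mathbb E\bar Q_l\bar Q_l'=q_lI$ for some $q_l\le q$. The $\bar Q_l$ are independent, and $\bar W=\mathbb E(W\mid\mathcal D)=\bar Q_1\cdots\bar Q_K$. Therefore
$$
\mathbb E\|\bar W\|_F^2=N\prod_{l=1}^Kq_l\le Nq^K.
$$
By Markov's inequality, the event
$$
\mathcal G=\Big\{\max_l\|F_l\|\le N/16,\ \ \|\bar W\|_F^2\le20Nq^K\Big\}
$$
has probability at least $9/10$.

**Step 4: the conditional second moment.** Fix $\mathcal D\in\mathcal G$. In this step all expectations are conditional on $\mathcal D$, and tildes denote an independent posterior copy. Let $\mathcal L$ be the conditional likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$.

For centered Gaussian densities with symmetric $V,\tilde V$ of norm below one, direct integration gives
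$$
\int\varphi_{I+V}\,\varphi_{I+\tilde V}/\varphi_I=\det(I-V\tilde V)^{-1/2}.
$$
Applying this to the $m$ altered closing vectors yields
$$
\mathbb E_0\mathcal L^2=\mathbb Ee^{m\phi},\qquad \phi=-\log\det(I-\Xi)=\sum_{k\ge1}\frac{\operatorname{tr}\Xi^k}k,
$$
where
$$
\Xi=E\tilde E'=4\eta^2\|\sigma\|^2\,W\tilde W'+2\delta^2R\tilde R',\qquad \|\Xi\|\le10\delta^2<1/e.
$$

Put $s=\operatorname{tr}\Xi$ and $v=K\delta^4$. As a function of the $2K+2$ rotations, $\Xi$ is $C\sqrt v$-Lipschitz in Frobenius norm. So $s$ and $\phi$ are $C\sqrt{Nv}$-Lipschitz. By Lemma 6, both are sub-Gaussian about their means with variance proxy $Cv$. Since $\mathbb ER=0$, (B.3) gives
$$
\mu:=\mathbb Es=4\eta^2\|\sigma\|^2\|\bar W\|_F^2\le160\,\delta^4a^{-2}Nq^K.
$$

To bound $\mathbb E\phi$, let $\mathsf M_k=\mathbb E(E^{\otimes k})$. Expanding the trace shows that $\mathbb E\operatorname{tr}\Xi^k$ is the inner product of $\mathsf M_k$ with the tensor obtained by cyclically permuting its $k$ row indices. By the Cauchy–Schwarz inequality,
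$$
\mathbb E\operatorname{tr}\Xi^k\le\|\mathsf M_k\|_F^2=\mathbb Es^k\le(\mu+C\sqrt{vk})^k. \tag{B.4}
$$

Since $\bar m\ge x$, (B.2) gives $\mu\le160c_1$ and $vx\le c_1$. For small $c_1$, it follows that $\mu+C\sqrt{vk}\le1/2$ for all $k\le k_0:=\lceil x\rceil+1$. By (B.4), the terms with $2\le k\le k_0$ contribute at most $C(\mu^2+v)$ to $\mathbb E\phi$. The terms with $k>k_0$ contribute at most $2N(10\delta^2)^{k_0+1}\le Cv$, because $N\le e^x$.

Thus $\mathbb E\phi\le C(\mu+v)$. For small $c_1$, we conclude that
$$
\log\mathbb E_0\mathcal L^2\le m\,\mathbb E\phi+Cm^2v\le C(\bar m\mu+\bar m^2v)\le x/2.
$$

**Step 5: conclusion.** On $\mathcal G$, the Cauchy–Schwarz inequality gives $\mathbb P_1(\mathcal A\mid\mathcal D)\le e^{x/4}\,\mathbb P_0(\mathcal A\mid\mathcal D)^{1/2}$. Averaging over $\mathcal D$ and using Jensen's inequality,
$$
\mathbb P_1(\mathcal A)\le\tfrac1{10}+e^{x/4}\sqrt\alpha=\tfrac1{10}+e^{-x/4}<\tfrac14 .\qquad∎
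$$

## C. PROOF OF THEOREMS

### Proof of Theorem 1:

*Level.* Suppose that there is no change, and fix $(r,t)$. By Lemma 2(b), we may treat the blocks as independent and stationary at a cost $e^{-4x_t}$. Each direction is then independent of $\hat G_1$ and $\hat G_1^*$. By Lemma 2(a) with $y=4x_t$, each direction raises an alarm with probability at most $4e^{-4x_t}$, if $C_0$ is large. Summing over directions, splits and times gives
$$
\mathbb P(\hat\tau<\infty)\le\sum_{t\ge1}13\,t\,e^{-4x_t}\le13\alpha^4\sum_{t\ge1}t^{-3}\le\alpha.
$$

*Power.* Take $r=n$ and $t=n+\omega$. Then $x_t\le5x$, so this split is examined. Treat the blocks as independent and stationary again. By the same deviation bound, it suffices to find a direction $H$ such that, with probability at least $0.9$,
$$
|\langle H,D\rangle|/\|H\|_F>2C_0\sqrt{5x/m}. \tag{C.1}
$$

In case 1, Lemma 2(a) and Chebyshev's inequality give, with probability at least $0.9$,
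$$
\langle H_{\rm cov},D\rangle\ge\|D\|_F^2-C\|D\|_F/\sqrt m,\qquad \|H_{\rm cov}\|_F\le\|D\|_F+Cp/\sqrt m.
$$
We have $\|D\|_F\ge c\kappa$, and $m\kappa^2$ is at least a large multiple of $p\sqrt x\ge x$. So the left side of (C.1) is at least $c\min(\kappa,\kappa^2\sqrt m/p)$, and (C.1) holds.

For case 2 we prove a statement that is also used for Theorem 3.

**Claim.** *Let $\lambda\ge1$. Suppose that one of the directions $H$ is $C\lambda/p$-regular and satisfies $|\langle\mathbb EH,D\rangle|\ge c\|\Delta\|_F^2$. If $m$ is at least a large multiple of $\lambda px/\kappa^4$, then either case 1 applies or $H$ satisfies (C.1) with probability at least $0.95$.*

By Lemmas 1 and 3, with probability at least $0.95$,
$$
|\langle H,D\rangle|\ge c\|\Delta\|_F^2-C\|\Delta\|_F\sqrt{\lambda/p},\qquad \|H\|_F\le C\sqrt{\lambda p}.
$$
Fix a large constant $C'$. If $\kappa^2\ge C'\lambda/p$, the left side of (C.1) is at least $c\kappa^2/\sqrt{\lambda p}$, which suffices. Otherwise
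$$
\lambda px/\kappa^4\ge p^2x/(C'\kappa^2)\ge\omega_\infty/C',
$$
and case 1 applies. This proves the Claim.

Now let $M\ge Cp$. If the first segment is the longer one, Lemmas 1 and 4 show that $H_{\rm two}$ conditionally satisfies the hypotheses of the Claim with $\lambda=1$, on an event of probability $0.99$. If the second is the longer one, exchange the roles of $A$ and $A^*$, which only changes the sign of $D$. This proves case 2. ∎

### Proof of Theorem 2:

In all three cases $x\le\bar m\le c\,\omega_\infty$, with $c$ as small as we wish. Hence $\kappa^2/p$ is as small as we wish.

*Case 1.* Let $N=\lfloor p/2\rfloor$ and $\delta=\kappa/\sqrt N\le\min(\rho,1/2)$. Take $A=0$ and $\Sigma=I$. Let $A^\dagger$ have a single nonzero block $\delta R$, which maps one group of $N$ coordinates, denoted $g_{t-1}$, to a disjoint group. Here $R$ is Haar on $SO(N)$. Define $\mathbb P_0$ and $\mathbb P_1$ as in Step 1 of Lemma 7, and reveal $g_0$.

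The likelihood ratio involves $m$ independent pairs of regressor and response. With $O=R'\tilde R$ for an independent copy $\tilde R$, each pair contributes to the second moment the factor
$$
\mathbb E_g\,e^{\delta^2g'Og}=\det\big(I-\delta^2(O+O')\big)^{-1/2}\le\exp(\delta^2\operatorname{tr}O+2N\delta^4).
$$
By Lemma 6, the second moment is at most $\exp(4m^2\delta^4+2mN\delta^4)$, which is at most $e^{x/2}$ for small $c$. So the power is at most $e^{x/4}\sqrt\alpha\le1/4$. If $\omega\le n$, the baseline is $(0,I)$ under both laws.

In cases 2 and 3 we may assume that $p\ge C_\epsilon$. Otherwise $\omega_\infty/\omega_0=\kappa^2/\sqrt x\le C_\epsilon$, and case 1 applies.

*Case 2.* Use the template of Lemma 5(b) with $K=\lceil2/\epsilon\rceil$ and $b=\min(2^{-12},\rho/2)$. Its parameters $d,d_0,L,a$ depend only on $\epsilon$ and $\rho$. Hence $N\ge c_\epsilon p$, $T\le C_\epsilon p^{1-\epsilon}$ and $q\le C_\epsilon p^{-\epsilon}$.

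For large $p$, we get $N\ge\max(d_0T,K+8)$ and $a^{-2}Nq^K\le1$. Since $\kappa^2/p$ is small, $\delta\le\min(a,\rho/6)$. The left side of (B.2) is at most
$$
(K+1)\bar m^2\delta^4\le C_\epsilon\,x\,(\bar m/\omega_\infty)^2 .
$$
Lemma 7 therefore applies when $\bar m/\omega_\infty$ is small enough.

*Case 3.* Use the template of Lemma 5(a) with
$$
b=b_0:=\min\{2^{-12},\ \rho/2,\ 1-1/\vartheta\},\qquad K=\Big\lfloor\frac{\epsilon\log p}{4\log(4/b_0)}\Big\rfloor .
$$
Then $N\asymp_\epsilon p/\log p$ and $a\ge p^{-\epsilon/4}/2$. For large $p$, we have $\delta\le C_\epsilon p^{-\epsilon/2}\sqrt{\log p}\le\min(a,\rho/6)$. Every template from Lemma 5(a) satisfies
$$
a^{-2}Nq^K\le4N(4096\,T/N)^K. \tag{C.2}
$$
Here $T\le3M$ and $K\asymp_\epsilon\log p$. So if $M\le c_\epsilon p/\log p$ with $c_\epsilon$ small, then $T\le N$ and the right side of (C.2) is at most one. The left side of (B.2) is then at most $C_\epsilon(\log p)^3x(\bar m/\omega_\infty)^2$, and Lemma 7 applies. ∎

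### Proof of Corollary 2.1:

Here $\omega_0\asymp p^{1-2\beta}\log p$ and $\omega_\infty\asymp p^{1-\beta}\sqrt{\log p}$. Also, $\pi^*(n,\omega)$ is nondecreasing in $\omega$.

- If $\nu<1-2\beta$, case 1 of Theorem 2 applies to every $\omega$.
- If $1-2\beta<\nu<1-\beta$, use case 2 of Theorem 1 with $\omega=\lceil Cp\rceil$. For the lower bound, use case 2 of Theorem 2 with $\omega=\lfloor p^{1-\epsilon}\rfloor$ and arbitrarily small $\epsilon$.
- If $1-\beta<\nu<1$, use case 1 of Theorem 1, and case 2 of Theorem 2 with $\epsilon=(1-\nu)/2$.
- If $\nu>1$, use case 2 of Theorem 1. For $\beta<1/2$, case 1 of Theorem 2 gives the matching lower bound. ∎

### Proof of Theorem 3:

*Part 1.* Constants may now depend on $K$. As in the proof of Theorem 1, treat the blocks as independent and stationary. Put $\lambda=(1+p/n)^K$.

Each factor $I-\hat G_jG_0^{-1}$ is $C/n$-regular. By Lemma 3 and induction, a product of $1\le k\le K$ such factors is $C(1+p/n)^{k-1}/n$-regular, and hence $C\lambda/p$-regular. The same holds for the lower right blocks. So $H_{\rm pil}$ is $C\lambda/p$-regular.

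Let $V=I-GG_0^{-1}$. By Lemma 1, $\|V\|\le Cb$. Since $G_0^{-1}=G^{-1}(I-V)$, independence gives
$$
\mathbb E\hat P=G_0^{-1}\sum_{k=0}^KV^k=G^{-1}(I-V^{K+1}).
$$
The same calculation applies to $\hat P_-$, so $\|\mathbb EH_{\rm pil}-\Psi\|\le Cb^{K+1}$. By Lemma 1,
$$
\langle\mathbb EH_{\rm pil},D\rangle\ge c\|\Delta\|_F^2-C\sqrt p\,b^{K+1}\|\Delta\|_F\ge\tfrac c2\|\Delta\|_F^2,
$$
where the last step uses $\kappa^2\ge C_Kpb^{2K+2}$. The Claim gives detection when $\omega\ge C_K\max(\omega_K,x)$. The argument for case 1 of Theorem 1 gives detection when $\omega\ge C_K\max(\omega_\infty,x)$.

*Part 2.* Put $N=\lfloor p/(K+2)\rfloor$. If $K=0$ or $N<\max(3n,K+8)$, then $\omega_K\le C_K\omega_0$. Case 1 of Theorem 2, with baseline $(0,I)$, then gives the result.

Otherwise, use the template of Lemma 5(a) with parameter $\min(b,b_0)\ge b_0b$. Then $a\ge(b_0b/4)^K/2$, so $\kappa^2\le c_Kpb^{2K}$ implies $\delta\le\min(a,\rho/6)$. Also $T\le3n\le N$. By (C.2), the left side of (B.2) is at most
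$$
C_K\Big\{\frac{\bar m^2\kappa^4}{p^2}+\frac{\bar m\kappa^4}p\Big(\frac np\Big)^K\Big\}\le C_K\,x\,\Big\{\Big(\frac{\bar m}{\omega_\infty}\Big)^2+\frac{\bar m}{\omega_K}\Big\}.
$$
This is at most $c_1x$ when $\bar m\le c_Kw$, and Lemma 7 applies.

The final statement follows by applying the two parts with $\omega$ equal to a large and a small multiple of $w$, rounded to integers. ∎
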